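# SHARP GENERIC STABILITY OF SOLUTIONS UNDER STOCHASTIC DOMINANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex programs with a $k$th order stochastic dominance constraint, $k\ge2$, on a compact interval of thresholds. Under quadratic growth, the stability theorem of Dentcheva and Römisch gives the Hölder exponent $1/2$ for optimal solutions, whatever the order. We keep the assumptions of that theorem, tilt the objective linearly, and mix the benchmark with finitely many fixed normal laws. For almost every tilt and mixing weight, the exponent for benchmark perturbations in the stop-loss metric improves to $1-1/k$, which is optimal for each $k$. Under either of two conditions on the outcome function, the same exponent holds when the random data are perturbed as well. Neither the exceptional null set nor a restriction on the outcome function can be dropped. For the same generic models we expand the optimal value and, under a moment condition, obtain the rate $n^{-1/2}$ for empirical solutions. For $k\ge3$, nondegenerate affine outcomes, and benchmarks with mass below the threshold interval, the exponent $1/2$ holds for every convex objective without a Slater or growth condition.

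**Key words.** higher order stochastic dominance, Hölder stability, stop-loss metric, generic property, shadow utility

**AMS subject classifications.** Primary, 90C31; Secondary, 90C15, 90C34

## 1. Introduction.

This paper is concerned with the optimal solutions of the problem

$$\min\big\{f(x):\ x\in D,\ F^{(k)}_{G(x,\xi)}(\eta)\le F^{(k)}_Y(\eta)\ \ \forall\eta\in I\big\},\tag{1.1}$$

where $k\ge2$ is an integer, $I=[a,b]$ with $a<b$, and

$$F_X^{(k)}(\eta)=\mathbb E\,U_\eta(X),\qquad U_\eta(t)=\frac{\max\{0,\eta-t\}^{k-1}}{(k-1)!}.$$

The constraint asks the outcome $G(x,\xi)$ to dominate the benchmark $Y$ in order $k$ at the thresholds in $I$.

The following assumptions are in force throughout. The set $D\subset\mathbb R^m$ is nonempty, convex, and compact, and $f:\mathbb R^m\to\mathbb R$ is convex. The vector $\xi$ and its perturbations take values in a closed set $\Xi\subset\mathbb R^s$. All random variables have finite moments of order $k-1$. The function $G:\mathbb R^m\times\mathbb R^s\to\mathbb R$ is continuous and concave in $x$, and for $z,\tilde z\in\Xi$ and bounded $B\subset\mathbb R^m$,

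$$|G(x,z)|\le K(B)(1+\|z\|)\quad(x\in B),\qquad |G(x,z)-G(x,\tilde z)|\le L_G\|z-\tilde z\|\quad(x\in D).\tag{1.2}$$

The *Slater condition*, or uniform dominance condition, means that some $x\in D$ satisfies all the inequalities in (1.1) strictly.

Let $v$ and $S$ be the optimal value and the solution set of (1.1), and let $\tilde v$ and $\tilde S$ correspond to perturbed data $(\tilde\xi,\tilde Y)$. Under the Slater condition, Dentcheva and Römisch [6, Theorem 3.3] proved for small perturbations that

$$|\tilde v-v|\le Ld_k,\qquad \sup_{\tilde x\in\tilde S}\operatorname{dist}(\tilde x,S)\le\Psi(Ld_k).\tag{1.3}$$

Here $d_k$ is the Wasserstein distance of order $k-1$ between $\xi$ and $\tilde\xi$ plus the stop-loss distance of order $k$ between $Y$ and $\tilde Y$. Further, $\Psi(t)=t+\sup\{\tau:\psi(\tau)\le2t\}$, where $\psi(\tau)$ is the infimum of $f-v$ over the feasible points at distance at least $\tau$ from $S$. For quadratic $\psi$ the second bound is of order $d_k^{1/2}$. It is suggested in [6], on the basis of the constants, that higher orders may be more stable.

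We show that generically the exponent itself improves with the order. To define "generically," we add a linear term to $f$ and mix $Y$ with $2m+2$ fixed normal laws. The mixing weights may be arbitrarily small. For almost every model in this family that satisfies the Slater condition, the solution $\bar x$ is unique, and Theorem 3.4 gives

$$\sup_{\tilde x\in\tilde S}\|\tilde x-\bar x\|\le L\,d_k^{\,1-1/k}\tag{1.4}$$

for *all* small perturbations of the benchmark, inside or outside the family. No smoothness, density, or growth assumption is made.

Estimate (1.4) also covers perturbations of $\xi$ under condition (G1) or (G2) of section 2. These include portfolio outcomes and a class of linear recourse outcomes. Under (G1) and for $k\ge3$, the estimate becomes Lipschitz if both perturbations are measured in the Wasserstein distance. The exponent $1-1/k$ is attained on a set of parameters of positive measure, on which (1.3) gives no more than $1/2$. A particular model may belong to the exceptional null set. Theorem 3.5 complements the generic result with an estimate for every objective, valid for $k\ge3$ and nondegenerate affine outcomes.

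Dominance constrained models were introduced in [7]. Their stability is studied in [5] for order one and in [14] for order two, where Lipschitz continuity of the value and upper semicontinuity of the solutions are obtained for a discrepancy distance. The analysis of [6] is extended to full random recourse and distributionally robust constraints in [4]. For semi-infinite programs, Lipschitz stability under second order and regularity conditions is treated in [2, 17], and metric regularity and Hölder calmness under canonical perturbations in [3, 13]. We are not aware of an earlier estimate of the form (1.4).

Generic nondegeneracy is known for conic programs [16], for general convex functions [9], and for semialgebraic problems [8]. The first two papers rest on Larman's theorem that the relative boundaries of the faces of a convex body are negligible. Step 4 of our appendix is a variant of that principle. We also use Mignot's differentiability theorem [15], Chebyshev systems [11], and the idea of testing genericity along a finite dimensional family [10].

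We write $P_X$ for the law of $X$, $\delta_\eta$ for the unit mass at $\eta$, and $\langle\mu,g\rangle=\int_Ig\,d\mu$. The letter $C$ denotes positive constants that may depend on the unperturbed model but not on the perturbation. We fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$.

Section 2 collects estimates for the metrics, and section 3 contains the stability theorems. Optimal values, sharpness, and empirical approximations are treated in sections 4, 5, and 6. The genericity statement is proved in the appendix.

## 2. Dominance constraints and associated metrics.

Let $\ell_{k-1}(\xi,\tilde\xi)$ be the minimum of $(\mathbb E\|\xi-\tilde\xi\|^{k-1})^{1/(k-1)}$ over all couplings. Fix a compact interval $J$ containing $I$ in its interior, and put

$$\mathbb D_k(Y,\tilde Y)=\max_{\eta\in J}\big|F_{\tilde Y}^{(k)}(\eta)-F_Y^{(k)}(\eta)\big|,\qquad d_k=\ell_{k-1}(\xi,\tilde\xi)+\mathbb D_k(Y,\tilde Y).$$

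In [6] the supremum is taken over $\mathbb R$, so our upper bounds also hold for the distance used there. The examples in section 5 are valid for both versions.

We begin with an inequality of Landau–Kolmogorov type. It requires nothing of $\tilde Y$, because positivity of its law replaces the usual bound on the highest derivative.

LEMMA 2.1. *Let $k\ge3$ and $w=F^{(k)}_{\tilde Y}-F^{(k)}_Y$, and let $\delta=\mathbb D_k(Y,\tilde Y)$ be sufficiently small. Then $|w'|\le C\sqrt\delta$ on $I$. If $\eta_0\in I$ satisfies*

$$\sup_{t>0}\ t^{-1}P_Y([\eta_0-t,\eta_0+t])<\infty,\tag{2.1}$$

*then $|w(\eta)-w(\eta_0)|\le C\delta^{1-1/k}|\eta-\eta_0|$ for all $\eta\in I$.*

*Proof.* We may assume $\delta>0$. The function $F^{(k)}_{\tilde Y}$ is convex and differentiable, and $F_Y^{(k)}$ has a Lipschitz derivative on $J$. Bounding the derivative of $F^{(k)}_{\tilde Y}$ by its difference quotients with steps $\pm\sqrt\delta$ gives the first claim.

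Put $\rho=\delta^{1/k}$ and $H=[\eta_0-\rho,\eta_0+\rho]$. As distributions, $w^{(k)}=P_{\tilde Y}-P_Y$. Integration by parts therefore yields

$$\Big|\int\chi\Big(\frac{y-\eta_0}{\rho}\Big)(P_{\tilde Y}-P_Y)(dy)\Big|\le C\rho^{1-k}\delta=C\rho .$$

With (2.1), this gives $P_{\tilde Y}(H)+P_Y(H)\le C\rho$. For $\eta\in H$,

$$w(\eta)=p(\eta)+\int_HU_\eta(y)(P_{\tilde Y}-P_Y)(dy),$$

where $p$, the contribution of the points to the left of $H$, is a polynomial of degree at most $k-1$. On $H$ the integral is bounded by $C\rho^k$ and its derivative by $C\rho^{k-1}$. Hence $|p|\le C\rho^k$ on $H$, and Markov's inequality for polynomials gives $|p'|\le C\rho^{k-1}$. This proves the second claim on $H$. For $\eta\in I\setminus H$ we have $|w(\eta)-w(\eta_0)|\le2\rho^k\le2\rho^{k-1}|\eta-\eta_0|$. ∎

For perturbations of $\xi$ we consider two optional conditions.

**(G1)** For all $x,\hat x\in D$ and $z,\tilde z\in\Xi$,
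$$|G(x,\tilde z)-G(\hat x,\tilde z)-G(x,z)+G(\hat x,z)|\le C\|x-\hat x\|\,\|z-\tilde z\|.$$

**(G2)** The set $\Xi$ is bounded, and on $D\times\Xi$ the function $G$ is the minimum of finitely many Lipschitz functions $G_j$ satisfying (G1). For $x\in D$ and $i\ne j$, the variable $G_i(x,\xi)-G_j(x,\xi)$ has a bounded density.

Condition (G1) holds for $G(x,z)=\langle x,z\rangle+G_0(x)$ with any concave $G_0$. Condition (G2) holds if $G$ is the everywhere finite value of a linear maximization problem with right-hand side $z-Bx$ and otherwise fixed data, $\Xi$ is bounded, and $\xi$ has a bounded density. The $G_j$ then correspond to the dual vertices. We set

$$\alpha=\begin{cases}1&\text{if }k\ge3\text{ and (G1) holds},\\ 1-1/k&\text{otherwise, if (G2) holds},\\ 1/2&\text{in all remaining cases}.\end{cases}\tag{2.2}$$

Under either condition, $\alpha\ge1-1/k$ for every $k\ge2$.

LEMMA 2.2. *Fix $\bar x\in D$. Let $\ell=\ell_{k-1}(\xi,\tilde\xi)\le1$ and $e_1(x,\eta)=F^{(k)}_{G(x,\tilde\xi)}(\eta)-F^{(k)}_{G(x,\xi)}(\eta)$. Then, for $x\in D$ and $\eta,\bar\eta\in I$,*

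$$|e_1(x,\eta)|\le C\ell,\qquad |e_1(x,\eta)-e_1(\bar x,\bar\eta)|\le C\ell^\alpha\big(\ell^\alpha+\|x-\bar x\|+|\eta-\bar\eta|\big).$$

*Proof.* Concavity and (1.2) on a neighborhood of $D$ imply

$$|G(x,z)-G(\hat x,z)|\le C(1+\|z\|)\|x-\hat x\|\qquad(x,\hat x\in D,\ z\in\Xi).\tag{2.3}$$

For $j=0$, and also for $j=1$ if $k\ge3$, we have

$$|U_\eta^{(j)}(t)-U_\eta^{(j)}(\tilde t)|\le C(1+|t|+|\tilde t|)^{k-2-j}|t-\tilde t|\qquad(\eta\in I).\tag{2.4}$$

Assume $\ell>0$, couple $\xi$ and $\tilde\xi$ optimally, and put $\Delta=\|\xi-\tilde\xi\|$ and $W=1+\|\xi\|+\|\tilde\xi\|$. Hölder's inequality gives $\mathbb E[W^{k-2}\Delta]\le C\ell$. Thus $|e_1|\le C\ell$, which also settles the case $\alpha=1/2$.

Let $k\ge3$. Since $\partial_\eta U_\eta=-U'_\eta$, (2.4) gives $|\partial_\eta e_1|\le C\ell$. Put $\rho=\|x-\bar x\|$ and
$$\Gamma=G(x,\tilde\xi)-G(\bar x,\tilde\xi)-G(x,\xi)+G(\bar x,\xi).$$
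Integrate $U'_\eta$ along the segment from $G(\bar x,z)$ to $G(x,z)$, for $z=\tilde\xi$ and for $z=\xi$, and subtract. By (2.3) and (2.4),

$$|e_1(x,\eta)-e_1(\bar x,\eta)|\le C\,\mathbb E\big[W^{k-2}(|\Gamma|+\rho\Delta)\big].$$

Under (G1) the right-hand side is at most $C\rho\ell$.

Under (G2), $W$ is bounded. The variable $\tau=\min_{i\ne j}|G_i(\bar x,\xi)-G_j(\bar x,\xi)|$ satisfies $\mathbb P(\tau\le t)\le Ct$. There is a constant $K$ such that, when $\tau>K\max\{\rho,\Delta\}$, the same $G_j$ is minimal at all four points. In that case $|\Gamma|\le C\rho\Delta$, and in every case $|\Gamma|\le C\min\{\rho,\Delta\}$. Therefore

$$\mathbb E|\Gamma|\le C\big(\rho\ell+\mathbb E[\Delta\mathbf 1_{\{\tau\le K\rho\}}]+\rho\,\mathbb P(\tau\le K\Delta)\big).$$

Put $\beta=\ell^{1-1/k}$. The inequalities of Hölder and Markov give

$$\mathbb E[\Delta\mathbf 1_{\{\tau\le K\rho\}}]\le C\beta\cdot\beta^{\frac1{k-1}}\rho^{\frac{k-2}{k-1}}\le C\beta(\beta+\rho),\qquad \mathbb P(\tau\le K\Delta)\le C\beta+(\ell/\beta)^{k-1}\le C\beta .$$

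The claim follows. ∎

We now define the family of benchmarks. Let $N=2m+2$, and fix normal laws $\nu_1,\dots,\nu_N$ with a common positive variance and distinct means. For $\theta$ in the simplex $\Sigma=\{\theta\in\mathbb R^N_+:\sum_j\theta_j\le1\}$, let $Y_\theta$ have the law $(1-\sum_j\theta_j)P_Y+\sum_j\theta_j\nu_j$. Then

$$F^{(k)}_{Y_\theta}=F_Y^{(k)}+\langle\theta,\phi\rangle,\qquad \phi_j=F^{(k)}_{\nu_j}-F^{(k)}_Y.$$

The space $\mathcal V=\{\langle\vartheta,\phi\rangle:\vartheta\in\mathbb R^N,\ \sum_j\vartheta_j=0\}$ consists of smooth functions.

LEMMA 2.3. *The space $\mathcal V$ has dimension $2m+1$, and its nonzero elements have at most $2m$ real zeros, counted with multiplicity. Hence Hermite interpolation with at most $2m+1$ conditions is solvable in $\mathcal V$, and uniquely so with exactly $2m+1$ conditions.*

*Proof.* Let $p=\sum_j\vartheta_jF^{(k)}_{\nu_j}$ with $\vartheta\ne0$ and $\sum_j\vartheta_j=0$. Up to a positive factor, $p^{(k)}$ is a nontrivial combination of $N$ distinct real exponentials, so it has at most $2m+1$ zeros. Since $p^{(k-1)}$ vanishes at $\pm\infty$, Rolle's theorem shows that it has at most $2m$ zeros. The lower derivatives vanish at $-\infty$, so the same bound passes to each of them. ∎

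## 3. Stability of optimal solutions.

Put $f_c=f+\langle c,\cdot\rangle$. For a continuous function $h:D\times I\to\mathbb R$ that is convex in $x$, let $\mathrm P(c,h)$ denote the problem of minimizing $f_c$ over $\{x\in D:h(x,\cdot)\le0\}$. A *multiplier* is a finite measure $\mu\ge0$ on $I$ for which $\min_{x\in D}\{f_c(x)+\langle\mu,h(x,\cdot)\rangle\}$ equals the optimal value. A solution $x$ and a multiplier $\mu$ form an *optimal pair*. The measure $\mu$ is then carried by the zeros of the *slack* $\sigma=-h(x,\cdot)$. The next facts are standard.

PROPOSITION 3.1. *If $h(x^\circ,\cdot)\le-\beta<0$ for some $x^\circ\in D$, then $\mathrm P(c,h)$ has a multiplier supported on at most $m$ points, and every multiplier has mass at most $(\max_Df_c-\min_Df_c)/\beta$.*

*Let $(x,\mu)$ and $(\hat x,\hat\mu)$ be optimal pairs of $\mathrm P(c,h)$ and $\mathrm P(\hat c,h+e)$, and let $\sigma=-h(x,\cdot)$. Then*

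$$\langle\hat\mu,\sigma\rangle+\langle c-\hat c,x-\hat x\rangle\le\langle\hat\mu,e(x,\cdot)\rangle-\langle\mu,e(\hat x,\cdot)\rangle.\tag{3.1}$$

*If $\hat c=c$, the optimal values satisfy*

$$\langle\mu,e(\hat x,\cdot)\rangle\le\hat v-v\le\langle\hat\mu,e(x,\cdot)\rangle.\tag{3.2}$$

*Proof.* For $t>0$, the compact convex sets $\{x\in D:f_c(x)\le v-t\}$ and $\{x\in D:h(x,\eta)\le0\}$, $\eta\in I$, have empty intersection. By Helly's theorem, so does a subfamily of at most $m+1$ sets, which must include the first one. Thus a subproblem with at most $m$ constraints has value at least $v-t$. Its Lagrange multipliers define a measure $\mu_t$ with $v-t\le f_c(x^\circ)-\beta\mu_t(I)$. A limit point as $t\downarrow0$ is the required multiplier. The same inequality with $t=0$ bounds the mass of any multiplier.

Both (3.1) and (3.2) follow from
$$f_c(x)\le f_c(\hat x)-\langle\mu,e(\hat x,\cdot)\rangle,\qquad f_{\hat c}(\hat x)\le f_{\hat c}(x)+\langle\hat\mu,e(x,\cdot)-\sigma\rangle.\qquad∎$$

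For $\theta\in\mathbb R^N$, let $h_\theta(x,\cdot)=F^{(k)}_{G(x,\xi)}-F_Y^{(k)}-\langle\theta,\phi\rangle$. For $\theta\in\Sigma$, problem $\mathrm P(c,h_\theta)$ is (1.1) with objective $f_c$ and benchmark $Y_\theta$.

Let $\Omega$ be the open set of parameters $\omega=(c,\theta)$ for which $\mathrm P(c,h_\theta)$ satisfies the Slater condition. If (1.1) satisfies it, then $\Omega$ contains every $(c,\theta)$ with $\theta$ near zero. Put $M\mu=\int\phi\,d\mu\in\mathbb R^N$ and

$$T(\omega)=\{(x,M\mu):(x,\mu)\text{ is an optimal pair of }\mathrm P(c,h_\theta)\}.$$

For optimal pairs at $\omega$ and $\hat\omega$, with images $y\in T(\omega)$ and $\hat y\in T(\hat\omega)$, inequality (3.1) reads

$$0\le\langle\hat\mu,\sigma\rangle\le-\langle\hat\omega-\omega,\hat y-y\rangle.\tag{3.3}$$

We call $\omega\in\Omega$ *regular* if the following three properties hold.

**(R1)** $T(\omega)=\{\bar y\}$, where $\bar y=(\bar x,M\bar\mu)$, and for some matrix $A$,
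$$\sup_{\hat y\in T(\hat\omega)}\|\hat y-\bar y-A(\hat\omega-\omega)\|=o(\|\hat\omega-\omega\|).$$

**(R2)** The multiplier is unique, $\bar\mu=\sum_{i=1}^r\lambda_i\delta_{\eta_i}$ with $0\le r\le m$, $\lambda_i>0$, and $\eta_1<\dots<\eta_r$. For some $\gamma>0$, the slack of $\bar x$ satisfies $\sigma(\eta)\ge\gamma\prod_i|\eta-\eta_i|^{n_i}$ on $I$, where $n_i=1$ if $\eta_i\in\{a,b\}$ and $n_i=2$ otherwise.

**(R3)** If $k\ge3$, then (2.1) holds at every $\eta_i\in(a,b)$.

PROPOSITION 3.2. *Lebesgue almost every $\omega\in\Omega$ is regular.*

The proof is given in the appendix.

Fix a regular $\omega$, with optimal value $v$. If $r=0$, then $\bar x$ is strictly feasible and hence is the unique minimizer of $f_c$ on $D$. Small perturbations of the constraint then leave the solution, the value, and the multiplier unchanged, and the estimates below for regular parameters are trivial. We therefore assume $r\ge1$.

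Let $\pi(\eta)$ be the atom $\eta_i$ nearest to $\eta$, the smaller one in case of a tie. By (R2),

$$|\eta-\pi(\eta)|^2\le C\sigma(\eta),\qquad\text{and}\qquad|\eta-\pi(\eta)|\le C\sigma(\eta)\ \text{ if }\pi(\eta)\in\{a,b\}.\tag{3.4}$$

The next result transfers stability from the finite dimensional family to general perturbations.

PROPOSITION 3.3. *Let $\omega$ be regular with $r\ge1$. There are $\kappa,\varepsilon_0,L>0$ with the following property. Let $e$ be continuous, let $h_\theta+e$ be convex in $x$, and suppose that for some $\varepsilon\le\varepsilon_0$ and all $(x,\eta)\in D\times I$,*

$$|e(x,\eta)|\le\varepsilon,\qquad|e(x,\eta)-e(\bar x,\pi(\eta))|\le\varepsilon^2+\kappa\big(\|x-\bar x\|^2+\sigma(\eta)\big).\tag{3.5}$$

*Then $\mathrm P(c,h_\theta+e)$ has optimal pairs. Each such pair $(\tilde x,\tilde\mu)$ and the optimal value $\tilde v$ satisfy*

$$\|\tilde x-\bar x\|\le L\varepsilon,\qquad|\tilde v-v-\langle\bar\mu,e(\bar x,\cdot)\rangle|\le L\varepsilon^2,\qquad|\langle\tilde\mu-\bar\mu,g\rangle|\le L\varepsilon$$

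*for every $1$-Lipschitz function $g:I\to[-1,1]$.*

*Proof.* No constant $C$ in this proof depends on $\kappa$. For small $\varepsilon_0$, the perturbed problem and the problems with parameters near $\omega$ have a common Slater point and margin. By Proposition 3.1 they have optimal pairs, and all their multipliers have mass at most some $C_0$.

For $x\in D$ and $\mu\ge0$ of mass at most $C_0$, put
$$R(x,\mu)^2=\|x-\bar x\|^2+\|M\mu-M\bar\mu\|^2+\langle\mu,\sigma\rangle.$$
By Lemma 2.3 there is $p=\langle\vartheta,\phi\rangle\in\mathcal V$ with $p(\eta_i)=e(\bar x,\eta_i)$ for all $i$ and $\|\vartheta\|\le C\varepsilon$. From (3.4) and (3.5),
$$|e(x,\eta)-p(\eta)|\le\varepsilon^2+\kappa\big(\|x-\bar x\|^2+\sigma(\eta)\big)+C\varepsilon\sqrt{\sigma(\eta)}.$$
Moreover, $\langle\mu,p\rangle-\langle\bar\mu,e(\bar x,\cdot)\rangle=\langle\vartheta,M\mu-M\bar\mu\rangle$. Integration and the Cauchy–Schwarz inequality give

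$$|\langle\mu,e(x,\cdot)\rangle-\langle\bar\mu,e(\bar x,\cdot)\rangle|\le C\big(\varepsilon^2+\varepsilon R(x,\mu)+\kappa R(x,\mu)^2\big).\tag{3.6}$$

Write $\tilde y=(\tilde x,M\tilde\mu)$, $R=R(\tilde x,\tilde\mu)$, and $Q=\varepsilon^2+\varepsilon R+\kappa R^2$. By (3.1), and by (3.6) at $(\bar x,\tilde\mu)$ and $(\tilde x,\bar\mu)$,

$$\langle\tilde\mu,\sigma\rangle\le\langle\tilde\mu,e(\bar x,\cdot)\rangle-\langle\bar\mu,e(\tilde x,\cdot)\rangle\le CQ.\tag{3.7}$$

By (R1) and (3.3), optimal pairs $(\hat x,\hat\mu)$ at parameters $\hat\omega$ near $\omega$ satisfy $R(\hat x,\hat\mu)\le C\|\hat\omega-\omega\|$. We take $\hat\omega=\omega-\tau(\tilde y-\bar y)$. Since $\tilde y$ ranges over a bounded set, we can fix $\tau>0$, independently of $e$ and $\kappa$, so that this estimate applies and gives $R(\hat x,\hat\mu)\le\frac12\|\tilde y-\bar y\|$.

Now apply (3.1) to $\mathrm P(\hat c,h_{\hat\theta})$ and $\mathrm P(c,h_\theta+e)$, whose constraint functions differ by $e+\langle\hat\theta-\theta,\phi\rangle$. With $\hat y=(\hat x,M\hat\mu)$ we obtain

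$$\tfrac\tau2\|\tilde y-\bar y\|^2\le\langle\hat\omega-\omega,\hat y-\tilde y\rangle\le\langle\tilde\mu,e(\hat x,\cdot)\rangle-\langle\hat\mu,e(\tilde x,\cdot)\rangle\le CQ.\tag{3.8}$$

The last step uses (3.6) together with $R(\hat x,\tilde\mu)\le2R$ and $R(\tilde x,\hat\mu)\le2R$.

Estimates (3.7) and (3.8) give $R^2\le C_1(\varepsilon^2+\varepsilon R+\kappa R^2)$ with $C_1$ independent of $\kappa$. Choosing $\kappa=1/(2C_1)$ yields $R\le C\varepsilon$, and hence the first assertion. The second follows from (3.2) and (3.6).

For the third, interpolate $g$ at the atoms by $p\in\mathcal V$ with bounded coefficients. Then $|g-p|\le C\sqrt\sigma$ by (3.4), so $|\langle\tilde\mu-\bar\mu,g\rangle|\le CR$. ∎

We can now state our main result.

THEOREM 3.4. *Let the assumptions of section 1 hold, and let $\alpha$ be given by* (2.2). *For almost every $(c,\theta)\in\Omega$ with $\theta\in\Sigma$, namely for every regular one, problem* (1.1) *with objective $f_c$ and data $(\xi,Y_\theta)$ has a unique solution $\bar x$, and there are $L,\delta_0>0$ with the following property.*

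*Whenever $d_k=\ell_{k-1}(\xi,\tilde\xi)+\mathbb D_k(Y_\theta,\tilde Y)\le\delta_0$, the problem with objective $f_c$ and data $(\tilde\xi,\tilde Y)$ has a nonempty solution set $\tilde S$, and*

$$\sup_{\tilde x\in\tilde S}\|\tilde x-\bar x\|\le L\beta,\qquad\beta=\ell_{k-1}(\xi,\tilde\xi)^\alpha+\mathbb D_k(Y_\theta,\tilde Y)^{1-1/k}.\tag{3.9}$$

*In particular,* (1.4) *holds if $P_{\tilde\xi}=P_\xi$ or if* (G1) *or* (G2) *is satisfied. For $k\ge3$, the last term of $\beta$ may be replaced by $\ell_{k-1}(Y_\theta,\tilde Y)$.*

*Proof.* The constraint function changes by $e=e_1-w$, where $e_1$ is as in Lemma 2.2 and $w=F^{(k)}_{\tilde Y}-F^{(k)}_{Y_\theta}$. For $\delta_0\le1$ we have $|e|\le C\beta$. We claim that, for small $\delta_0$,

$$|e(x,\eta)-e(\bar x,\pi(\eta))|\le C\beta\big(\beta+\|x-\bar x\|+|\eta-\pi(\eta)|\big)+\tfrac\kappa2\sigma(\eta).\tag{3.10}$$

Lemma 2.2 handles $e_1$. For $w$ there are three cases.

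- If $k=2$, it suffices to note that $|w|\le\beta^2$.
- If $k\ge3$ and $\pi(\eta)\in(a,b)$, then $Y_\theta$ satisfies (2.1) at $\pi(\eta)$, by (R3) and the boundedness of the normal densities. Lemma 2.1 gives $|w(\eta)-w(\pi(\eta))|\le C\beta|\eta-\pi(\eta)|$.
- If $k\ge3$ and $\pi(\eta)\in\{a,b\}$, the first part of Lemma 2.1 and (3.4) bound the same difference by $C\sqrt{\delta_0}\,\sigma(\eta)\le\frac\kappa2\sigma(\eta)$.

This proves (3.10). By (3.4) and Young's inequality, (3.5) holds with $\varepsilon=C\beta$, and Proposition 3.3 gives (3.9).

For the last assertion we may assume $\ell_{k-1}(Y_\theta,\tilde Y)\le\mathbb D_k(Y_\theta,\tilde Y)^{1-1/k}$. By (2.4) and Hölder's inequality, $|w|+|w'|\le C\ell_{k-1}(Y_\theta,\tilde Y)$ on $I$. Thus $|e|\le C\beta$ and (3.10) hold for the modified $\beta$ as well. ∎

For a class that includes portfolio models with a density, the function $\Psi$ and the Slater condition can be removed from the solution estimate in (1.3) without excluding any objective. The proof is a midpoint argument of the kind used for strongly convex sets [19].

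THEOREM 3.5. *Let $k\ge3$ and $G(x,z)=\langle g_1(z),x\rangle+g_0(z)$, with $\mathbb P(\langle g_1(\xi),d\rangle=0)=0$ for all $d\ne0$. Assume that $\mathbb P(Y<a)>0$ and that* (1.1) *is feasible. Then there is a constant $L$, independent of the convex objective $f$, such that*
$$\operatorname{dist}(\tilde x,S)\le Ld_k^{1/2}$$
*for every solution $\tilde x$ of a perturbed problem with $d_k\le1$.*

*Proof.* Write $h=h_0$ and $2\beta_0=F^{(k)}_Y(a)>0$. The function $U_\eta''(t)=(\eta-t)^{k-3}\mathbf 1_{\{t<\eta\}}/(k-3)!$ is nonnegative and nonincreasing, so
$$\tfrac12\big(U_\eta(t+u)+U_\eta(t-u)\big)-U_\eta(t)\ge\tfrac14U''_\eta(t)u^2.$$
By Fatou's lemma, $\mathbb E[U''_\eta(G(x,\xi))\langle g_1(\xi),d\rangle^2]$ is lower semicontinuous in $(x,\eta,d)$. It is positive, and hence bounded away from zero, on the compact set where $x\in D$, $\eta\in I$, $\|d\|=1$, and $F^{(k)}_{G(x,\xi)}(\eta)\ge\beta_0$. Where the last inequality fails, $h(x,\eta)<-\beta_0$.

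Apply this alternative at the midpoint $x^*$ of two points $x,\tilde x\in D$. It yields a constant $\gamma>0$ such that
$$h(x^*,\eta)\le\max\{0,h(x,\eta),h(\tilde x,\eta)\}-\gamma\|x-\tilde x\|^2\qquad(\eta\in I).$$

By Lemma 2.2, the two constraint functions differ by at most $\varepsilon=Cd_k$. Take $x\in S$ and $\tilde x\in\tilde S$, and put $\rho=\|x-\tilde x\|$. If $\gamma\rho^2\le2\varepsilon$, we are done.

Otherwise $h(x^*,\cdot)\le\varepsilon-\gamma\rho^2<-\varepsilon$, so $x^*$ is strictly feasible for both problems. Since $f(x^*)\le\max\{f(x),f(\tilde x)\}$, it solves one of them, and therefore minimizes $f$ on $D$. So does $\tilde x$, because $f(\tilde x)\le f(x^*)$. For $t=\varepsilon/(\gamma\rho^2)$, convexity gives $h(\tilde x+t(x^*-\tilde x),\cdot)\le0$, so this point belongs to $S$. Its distance from $\tilde x$ is $\varepsilon/(2\gamma\rho)\le(2\varepsilon/\gamma)^{1/2}$. ∎

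## 4. Sensitivity of optimal values.

A multiplier $\mu$ determines the nondecreasing concave function $u_\mu(t)=-\int U_\eta(t)\,\mu(d\eta)$, called a shadow utility in [6]. Directional derivatives of the optimal value are studied there in terms of such functions. At a regular parameter the shadow utility $\bar u=u_{\bar\mu}$ is unique, and we obtain an expansion that is uniform over all perturbations.

THEOREM 4.1. *In the setting of Theorem 3.4, and with either choice of $\beta$ allowed there,*

$$\big|\tilde v-v-\mathbb E\,\bar u(\tilde Y)+\mathbb E\,\bar u(G(\bar x,\tilde\xi))\big|\le C\beta^2.\tag{4.1}$$

*Every shadow utility $\tilde u$ of the perturbed problem satisfies $|\tilde u(t)-\bar u(t)|\le C\beta(1+|t|)^{k-1}$ on $\mathbb R$.*

*Proof.* We have verified (3.5) with $\varepsilon=C\beta$. Since $\langle\bar\mu,h_\theta(\bar x,\cdot)\rangle=0$, Fubini's theorem gives
$$\langle\bar\mu,e(\bar x,\cdot)\rangle=\mathbb E\,\bar u(\tilde Y)-\mathbb E\,\bar u(G(\bar x,\tilde\xi)).$$
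On $I$, the supremum norm and the Lipschitz constant of $\eta\mapsto U_\eta(t)$ are at most $C(1+|t|)^{k-1}$. Both claims now follow from Proposition 3.3. ∎

Under (G1) or (G2), the remainder in (4.1) is $O(d_k^{2-2/k})$. This is $o(d_k)$ when $k\ge3$.

## 5. Sharpness of the estimates.

PROPOSITION 5.1. *For every $k\ge2$ there is a model satisfying* (G1) *and a set of regular parameters of positive measure at which the following statements hold.*

(i) *The exponents $1-1/k$ in* (3.9) *and $2-2/k$ in* (4.1) *cannot be increased, even if only the benchmark is perturbed.*

(ii) *The function in* (1.3) *satisfies $\Psi(t)\ge\sqrt t/C$ for small $t>0$.*

*Proof.* Take $f=0$, $G(x,z)=x_1+x_2z$, $D=[-\frac12,\frac12]\times[\frac12,\frac32]$, and $I=[-3,-1]$. Let $\xi$ have density $e^z$ on $(-\infty,0]$. On $D\times I$,

$$g(x,\eta):=F^{(k)}_{G(x,\xi)}(\eta)=x_2^{k-1}e^{(\eta-x_1)/x_2},\qquad-\nabla_xg=\frac g{x_2}\Big(1,\ \frac{\eta-x_1}{x_2}-k+1\Big).$$

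Let $\chi_1$ be smooth, compactly supported in $(-\infty,0)$, and equal to one near $I$. For a small fixed $\gamma>0$, the formula $F_Y^{(k)}(\eta)=F_\xi^{(k)}(\eta)+\gamma(\eta+2)^2\chi_1(\eta)$ defines a benchmark whose density is positive on $I$. The point $(\frac12,1)$ is a Slater point.

Consider $\theta\in\Sigma$ near $0$ and $c$ near $c^0=(1,-k-1)$. Put $B=F^{(k)}_{Y_\theta}$ and $u=c_2/c_1+k-1$. By the gradient formula, a feasible $x$ is optimal whenever its constraint is active at $\eta=x_1+ux_2\in I$, and a positive multiple of $\delta_\eta$ is then a multiplier.

At $(c^0,0)$, the system
$$x_2^{k-1}e^u=B(\eta),\qquad x_2^{k-2}e^u=B'(\eta)$$
has the solution $(x_2,\eta)=(1,-2)$, with Jacobian determinant $-e^{-2}(e^{-2}+2(k-1)\gamma)\ne0$. For nearby parameters, the implicit function theorem gives a solution $(\bar x_2,\bar\eta)$. Put $\bar x_1=\bar\eta-u\bar x_2$. For $x$ near $(0,1)$ and small $\theta$, the slack $B-g(x,\cdot)$ has second derivative at least $\gamma$ on $I$. The slack of $\bar x$ has a double zero at $\bar\eta$, so $\bar x$ is feasible and optimal. Fix any regular parameter in this neighborhood.

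For small $t>0$, let $x^t=\bar x+t(k-1-u,1)$ and $\eta^t=x^t_1+ux^t_2=\bar\eta+(k-1)t$. Since $\langle c,x^t-\bar x\rangle=0$, the slack $\sigma_t=B-g(x^t,\cdot)$ satisfies $\sigma_t(\eta^t)=O(t^2)$ and $\sigma_t'(\eta^t)=O(t)$. Its tangent $l_t$ at $\eta^t$ satisfies

$$\sigma_t(\eta)\ge l_t(\eta)+\tfrac\gamma2(\eta-\eta^t)^2\qquad(\eta\in I).\tag{5.1}$$

Hence $\sigma_t\ge-Ct^2$ on $I$, and $\sigma_t\ge0$ where $|\eta-\eta^t|\ge Ct$. In particular, $x^t+(C't^2,0)$ is feasible for a suitable $C'$. It has distance at least $t$ from $\bar x$, so $\psi(t)\le Ct^2$. This proves (ii).

Put $\rho=Kt^{1/(k-1)}$, $\chi_t(\eta)=\chi((\eta-\eta^t)/\rho)$, and $w=-\chi_tl_t$. We first choose $K$ large and then let $t$ be small. The function $w$ is supported in $I$, and
$$|w|\le Ct\rho,\qquad|w^{(k)}|\le Ct\rho^{1-k}=CK^{1-k},$$
with $C$ independent of $K$. For large $K$, adding $w^{(k)}$ to the density of $Y_\theta$ therefore defines a benchmark $\tilde Y$ with $F^{(k)}_{\tilde Y}=B+w$.

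The new slack of $x^t$ is $\chi_t(\sigma_t-l_t)+(1-\chi_t)\sigma_t$. It is nonnegative, since $\rho\ge Kt$, and it vanishes at $\eta^t$. Thus $x^t$ solves the perturbed problem, while
$$\|x^t-\bar x\|\ge t,\qquad\mathbb D_k(Y_\theta,\tilde Y)\le Ct^{k/(k-1)}.$$

Finally, $\tilde v=v$, so the left-hand side of (4.1) equals $\lambda_1|l_t(\bar\eta)|$. Convexity of $g(\cdot,\bar\eta)$ gives $\sigma_t(\bar\eta)\le0$, and (5.1) then gives $l_t(\bar\eta)\le-\gamma t^2/2$. This completes (i). ∎

*Example 5.2 (exceptional parameters occur).* In the preceding model take $(c,\theta)=(c^0,0)$, and intersect $D$ with the half-plane $\langle c^0,x-\bar x\rangle\ge0$. The Slater point is retained. Every solution lies on the line $\{x^t:t\in\mathbb R\}$. For $x^t\in D$ and $t\ne0$,
$$g(x^t,-2)=e^{-2}\big[(1+t)e^{-t/(1+t)}\big]^{k-1}>e^{-2}=F^{(k)}_Y(-2),$$
so $S=\{\bar x\}$. For small $t>0$, however, $x^t$ is feasible, and hence optimal, for the benchmark given by $F^{(k)}_{\tilde Y}=F_Y^{(k)}+Ct^2\chi_1$. Thus no exponent above $1/2$ holds for all models, and the exponent in Theorem 3.5 is optimal.

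*Example 5.3 (a condition on $G$ is needed for $\alpha>1/2$).* Let $\xi=Y=0$, $\Xi=[0,1]$, $I=[1,2]$, $D=[-1,1]\times[-3,3]$, and $f=0$. Put $G(x,z)=x_2-x_1^2+H(x_1,z)$, where $H(x_1,0)=0$ and $H(x_1,4^{-j})=4^{-j}\sin(2^jx_1)$ for $j\ge0$. In the variable $z$, interpolate linearly between these points and extend by constants. Then $G$ is concave in $x$ and satisfies (1.2).

For constant data $z$, the constraint has the form $G(x,z)\ge y_\theta$, where $y_\theta\to0$ as $\theta\to0$. Let $c$ be near $(0,1)$ and $\theta\in\Sigma$ near $0$. For large $j$, the solutions $\bar x$ for $z=0$ and $x^j$ for $z=4^{-j}$ satisfy
$$x_1^j-\bar x_1=2^{-j-1}\cos(2^jx_1^j).$$
If this were $o(2^{-j})$, then $\cos(2^j\bar x_1)\to0$, contradicting $\cos2t=2\cos^2t-1$. Hence no $\alpha>1/2$ is valid at any of these parameters.

## 6. Empirical approximations.

Let $(\xi_i,Y_i)$, $i\in\mathbb N$, be independent and identically distributed with marginals $P_\xi$ and $P_{Y_\theta}$. Let $v_n$ and $S_n$ be the optimal value and the solution set for the objective $f_c$ when both laws are replaced by the empirical laws of the first $n$ observations. The following result covers every $k\ge2$ and needs neither (G1) nor (G2).

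THEOREM 6.1. *Let $(c,\theta)$ be regular with $\theta\in\Sigma$, and let $\xi$ and $Y$ have finite moments of order $2(k-1)$. Then $S_n\neq\emptyset$ with probability tending to one, and*
$$\sup_{x\in S_n}\|x-\bar x\|=O_P(n^{-1/2}),\qquad v_n-v=\frac1n\sum_{i=1}^nZ_i+O_P(n^{-1}),$$
*where $Z_i=\bar u(Y_i)-\bar u(G(\bar x,\xi_i))$. In particular, $\sqrt n(v_n-v)$ converges in distribution to a centered normal law with variance $\mathbb EZ_1^2$.*

*Proof.* We verify (3.5) by the usual peeling argument; cf. [12, Lemma 4.1]. The perturbation $e_n(x,\eta)$ is the centered sample mean of $U_\eta(G(x,\xi_i))-U_\eta(Y_i)$. By (2.3) and (2.4), these functions are Lipschitz in $(x,\eta)$ with the square integrable constant $C(1+\|\xi_i\|+|Y_i|)^{k-1}$. The maximal inequality for such finite dimensional Lipschitz families [18, Example 19.7 and Corollary 19.35] gives, for each atom $\eta_j$ and all $\rho>0$,

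$$\mathbb E\sup|e_n|\le\frac C{\sqrt n},\qquad\mathbb E\sup_{\|(x,\eta)-(\bar x,\eta_j)\|\le\rho}|e_n(x,\eta)-e_n(\bar x,\eta_j)|\le\frac{C\rho}{\sqrt n}.$$

Put $\varepsilon=K/\sqrt n$ and $\rho(x,\eta)=\|(x,\eta)-(\bar x,\pi(\eta))\|$. By (3.4), the right-hand side of the second condition in (3.5) is at least $\varepsilon^2+\rho^2/C$. By Markov's inequality, that condition fails on $\{\rho\le\varepsilon\}$ with probability at most $C/K$, and on $\{2^{l-1}\varepsilon<\rho\le2^l\varepsilon\}$, $l\ge1$, with probability at most $C2^{-l}/K$. The first condition fails with probability at most $C/K$.

Summing, we see that (3.5) holds with probability at least $1-C/K$. Proposition 3.3 applies once $K/\sqrt n\le\varepsilon_0$ and gives both estimates. Since $\mathbb EZ_1=\langle\bar\mu,h_\theta(\bar x,\cdot)\rangle=0$, the central limit theorem gives the last assertion. ∎

## Appendix.

*Proof of Proposition 3.2.* We use Mignot's theorem [15, Theorem 1.3], [1, Theorem 3.2]: a maximal monotone operator on a Euclidean space is single-valued and differentiable, in the sense of (R1), at almost every interior point of its domain.

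*Step 1: Property* (R1). By Proposition 3.1 and (3.3), $-T$ is monotone and has nonempty values on the open set $\Omega$. Apply Mignot's theorem to a maximal monotone extension. It follows that (R1) holds on a Borel set $\Omega_1$ of full measure in $\Omega$. The restriction of $T$ to $\Omega_1$ is continuous, and by monotonicity $A+A^\top$ is negative semidefinite at each point of $\Omega_1$.

*Step 2: Uniqueness of the multiplier.* Let $\omega\in\Omega_1$, and take a multiplier $\bar\mu=\sum_{i=1}^r\lambda_i\delta_{\eta_i}$ with $r\le m$. By Lemma 2.3, exactly one $q=\langle\vartheta,\phi\rangle\in\mathcal V$ meets these requirements:

- it vanishes to order $n_i$ at each $\eta_i$;
- it vanishes at $b+j$ for $1\le j\le2m-\sum_in_i$;
- $q(a-1)=-1$ if $a$ is an atom, and $q(a-1)=1$ otherwise.

The prescribed zeros exhaust the bound $2m$. Hence there are no others, and their multiplicities are exact. It follows that on $I$ the function $q$ lies between two positive multiples of $\prod_i|\eta-\eta_i|^{n_i}$.

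Any multiplier $\mu$ satisfies $M\mu=M\bar\mu$. Thus $\langle\mu,q\rangle=0$, and $\mu$ is carried by the points $\eta_i$. Interpolation at these points shows that $\mu=\bar\mu$.

*Step 3: Lipschitz pieces.* The *type* of $\bar\mu$ records $r$ and which endpoints of $I$ are atoms. For a fixed type, the weights and the ordered interior atoms range over an open set $O$ in a Euclidean space, which is a single point if $r=0$. The vector $\vartheta$ of Step 2 is a smooth function on $O$.

Let $\mathcal M:O\to\mathcal V^*$ assign to these data the functional $p\mapsto\sum_i\lambda_ip(\eta_i)$. By Lemma 2.3, this smooth map is injective and has injective derivative. Its inverse is therefore Lipschitz on $\mathcal M(K)$ for every compact $K\subset O$. The functional is a linear function of $M\bar\mu$. Hence the parameters in $\Omega_1$ whose multiplier has data in $K$ form a Borel set, on which the data are Lipschitz functions of $T(\omega)$.

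By (R1), $\Omega_1$ is also the union over $j\in\mathbb N$ of the relatively closed sets
$$\{\omega\in\Omega_1:\ \|T(\hat\omega)-T(\omega)\|\le j\|\hat\omega-\omega\|\text{ whenever }\hat\omega\in\Omega_1,\ \|\hat\omega-\omega\|<1/j\}.$$
Split the $j$th set into countably many Borel sets of diameter less than $1/j$, and exhaust each $O$ by compact sets. Taking intersections, we cover $\Omega_1$ by countably many Borel sets $E$ on which the type is constant and $\lambda_i$, $\eta_i$, and $\vartheta$ are Lipschitz in $\omega$. It suffices to treat one such $E$.

*Step 4: Property* (R2). Consider the parameters in $E$ for which no $\gamma>0$ satisfies $\sigma\ge\gamma q$ on $I$. They form a Borel set, because each condition $\sigma\ge q/j$ is closed in $E$. Suppose this set contains a compact set $B$ of positive measure.

For $t>0$ define $\Phi_t(\omega)=\omega+t(0,\vartheta(\omega))$ on $B$. This replaces $h_\theta$ by $h_\theta-tq$. Since $q\ge0$ on $I$ and $\langle\bar\mu,q\rangle=0$, we have $\Phi_t(\omega)\in\Omega$, and $(\bar x,\bar\mu)$ remains an optimal pair, with slack $\sigma+tq$. For all small $t$,
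$$\|\Phi_t(\omega)-\Phi_t(\hat\omega)\|\ge\tfrac12\|\omega-\hat\omega\|\qquad(\omega,\hat\omega\in B),$$
so the Borel set $\Phi_t(B)\cap\Omega_1$ has positive measure.

These sets are pairwise disjoint. Indeed, suppose $\Phi_t(\omega)=\Phi_{\hat t}(\hat\omega)\in\Omega_1$ with $t<\hat t$. The optimal pair at this point is unique, so $\omega$ and $\hat\omega$ have the same optimal pair and the same $q$. Then $\sigma+tq=\hat\sigma+\hat tq$, and so $\sigma\ge(\hat t-t)q$, contrary to $\omega\in B$.

A Euclidean space cannot contain uncountably many disjoint Borel sets of positive measure. Thus (R2) holds almost everywhere.

*Step 5: Property* (R3). Let $k\ge3$. By Lebesgue's differentiation theorem for measures, (2.1) holds outside a Borel set $Z$ of Lebesgue measure zero. Suppose that, for the index $i$ of an interior atom, $B=\{\omega\in E:\eta_i(\omega)\in Z\}$ has positive measure.

Extend $\eta_i$ to a Lipschitz function on the whole parameter space. By the coarea formula its gradient vanishes almost everywhere on $B$. Choose a density point $\omega\in B$ at which this extension is differentiable with zero gradient and (R2) holds.

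Choose $p=\langle\vartheta^*,\phi\rangle\in\mathcal V$ that vanishes at all atoms and has $p'(\eta_i)=1$ and $p'(\eta_j)=0$ for $j\ne i$. Put $d=(0,\vartheta^*)$. As $\hat\omega\to\omega$ in $B$,
$$\langle d,T(\hat\omega)-T(\omega)\rangle=\sum_j\lambda_j(\hat\omega)\,p(\eta_j(\hat\omega))=o(\|\hat\omega-\omega\|).$$
Since $\omega$ is a density point, (R1) implies $A^\top d=0$. Then $\langle d,(A+A^\top)d\rangle=0$, and semidefiniteness gives $(A+A^\top)d=0$. Hence $Ad=0$.

Let $(x_t,\mu_t)$ be an optimal pair at $\omega+td$, with slack $\sigma_t$. By (R1) and (3.3), as $t\downarrow0$,
$$\|x_t-\bar x\|+\|M\mu_t-M\bar\mu\|=o(t),\qquad\langle\mu_t,\sigma\rangle=o(t^2).$$
By (3.4), there are $\rho_t>0$ with $\rho_t=o(t)$ and $\mu_t\{\eta:|\eta-\pi(\eta)|>\rho_t\}\to0$. The masses of the $\mu_t$ are bounded. Integrating an element of $\mathcal V$ that equals one at $\eta_i$ and zero at the other atoms, we find
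$$\mu_t([\eta_i-\rho_t,\eta_i+\rho_t])\to\lambda_i>0.$$
Therefore the nonnegative function $\sigma_t$ has a zero $\zeta_t=\eta_i+o(t)$ in the interior of $I$.

Since $k\ge3$, (2.3) and (2.4) show that $\partial_\eta h_\theta$ is Lipschitz on $D\times I$. Thus $\sigma_t'=\sigma'+tp'+o(t)$ uniformly on $I$. Also $\sigma'(\zeta_t)=o(t)$, because $\sigma'(\eta_i)=0$. We arrive at
$$0=\sigma_t'(\zeta_t)=t+o(t),$$
a contradiction. Hence (R3) holds almost everywhere. ∎
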